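# The Sharp Trade-off between Labeled and Unlabeled Data for the Low Tubal Rank Support Tensor Machine

Claude

*Autonomous unpublished manuscript*

**Abstract:** A support tensor machine with an $I_1\times I_2\times I_3$ coefficient of low tubal rank can be estimated once the number of labeled tensors is well above $(I_1\vee I_2)I_3$. This article determines how far unlabeled tensors can lower that requirement. We study the two-class Gaussian model with $n\approx\nu I_3\sqrt{I_1I_2}$ labeled and $N\approx\tau I_1I_2I_3$ unlabeled observations, and find an explicit threshold curve $\nu^*(\tau)$. Above the curve, a polynomial-time co-training algorithm recovers the tubal rank exactly and converges as fast as if all $N$ labels were known. Below it, every polynomial of degree at most $c\min(I_1,I_2,I_3)$ has vanishing correlation with a new label, although the problem is statistically easy. For growing degrees of smaller order, we also find the best correlation, including its constant. The results cover every fixed rank, every aspect ratio and every continuous spectral profile. They show that a vanishing fraction of labels can reduce the required number of unlabeled tensors by an arbitrarily large factor.

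*Key words and phrases:* Support tensor machine; Low tubal rank; Semi-supervised learning; Co-training; Low-degree polynomials; Phase transition.

## 1. Introduction

Support tensor machines (STMs) exploit the structure of an array-valued predictor so that a classifier can be trained on few labeled examples (Hao et al., 2013; Lian, 2021). Working with the t-product of Kilmer and Martin (2011), Song et al. (2025) combined a smoothed hinge loss with the tubal nuclear norm. For a coefficient of tubal rank $r$, their estimator has squared error $O_p\{r(I_1\vee I_2)I_3/n\}$, where $n$ is the number of labeled tensors. This bound is informative only when labels outnumber free parameters. Because labels are often the costly part of a data set, they proposed the use of unlabeled tensors as a direction for future work.

Existing theory does not say how much can be gained. For Gaussian mixtures without structure, Lelarge and Miolane (2019) computed the semi-supervised Bayes risk, and Ţifrea et al. (2023) showed that combining the two samples does not improve on the better of the two separate rates. For sparse mixtures, Azar and Nadler (2024) established a computational benefit. Their lower bound concerns testing, and a range of exponents separates it from their algorithm. For low-rank matrix mixtures without labels, Lyu and Xia (2023) identified the order of a statistical-computational gap. Tabanelli et al. (2025) showed that recovering a spiked matrix can make a related spiked tensor tractable.

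A standard way to locate computational thresholds is to study polynomial estimators of limited degree (Hopkins and Steurer, 2017). Schramm and Wein (2022) bounded their performance by a sum of squared cumulants. Sohn and Wein (2025) obtained sharp thresholds for several planted models, and Li (2026) and Fu et al. (2026) proved optimality of approximate message passing among polynomials of growing degree. For priors with nonnegative cumulants, Tsirkas et al. (2026) related the cumulant bound to the overlap of two independent signals, up to logarithmic factors. In our problem the threshold is decided by correlations that tend to zero, and these must be found with relative error $o(1)$.

The main contributions are as follows.

(1) We give a polynomial-time estimator that succeeds above an explicit curve $\nu^*(\tau)$ (Theorem 1). Its squared error is $O_p\{(I_1\vee I_2)I_3/N\}$, where $N$ is the number of *unlabeled* tensors. It needs only order $I_3\sqrt{I_1I_2}$ labels, which can be polynomially fewer than the number of parameters. It works even when every Fourier slice of the labeled data is below the spectral threshold.

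(2) We prove that the curve is the exact threshold for low-degree polynomials, and that co-training is asymptotically optimal among them below it (Theorem 3). The proof rests on a general non-asymptotic criterion (Theorem 2), which reaches degrees linear in the dimension without loss in the threshold constant.

To our knowledge, this is the first sharp semi-supervised threshold for matrix or tensor classification. The lower bound is a theorem about polynomials. For arbitrary polynomial-time algorithms it is evidence of the usual kind, not a proof.

Section 2 presents the estimator and its properties. Section 3 gives the matching lower bound, and Section 4 contains a discussion. All proofs are in the Appendix.

**Notation.** The Fourier slices of $\mathcal A\in\mathbb R^{I_1\times I_2\times I_3}$, whose frontal slices are $\mathcal A^{(t)}$, are
$$\mathbf A_k=I_3^{-1/2}\sum_{t=0}^{I_3-1}e^{-2\pi\mathrm ikt/I_3}\mathcal A^{(t+1)},\qquad 0\le k<I_3 .$$
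Thus $\langle\mathcal A,\mathcal B\rangle=\sum_k\operatorname{tr}(\mathbf A_k^{\mathsf H}\mathbf B_k)$, and the tubal rank is $\operatorname{rank_t}(\mathcal A)=\max_k\operatorname{rank}(\mathbf A_k)$. Slice-wise operations are performed for $k\le I_3/2$ and extended by $\mathbf A_{I_3-k}=\overline{\mathbf A_k}$. For a standard Gaussian tensor these slices are independent standard Gaussian matrices, real if $k\in\{0,I_3/2\}$ and complex otherwise.

We write $[\mathcal A]_m$ for the closest tensor of tubal rank at most $m$, obtained by truncating the SVD of each slice. The set of tensors with unit Frobenius norm and tubal rank at most $m$ is $\mathbb T_m$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\sigma_j$ is the $j$-th largest singular value. Without loss of generality $I_1\le I_2$, and we put
$$d=\sqrt{I_1I_2},\qquad a=\sqrt{I_1/I_2},\qquad \Delta=\sqrt{I_2I_3/N}.$$

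## 2. Semi-supervised STM with low tubal rank

### 2.1 Model and estimation

Consider the model
$$\mathcal X=\mathcal M+y\mathcal A+\mathcal Z,\tag{2.1}$$
where $y$ is uniform on $\{-1,1\}$, $\mathcal Z$ is an independent standard Gaussian tensor, and $\mathcal M,\mathcal A$ are unknown. The simulations of Song et al. (2025) use models of this form. We observe independent pairs $(y_i,\mathcal X_i)$ for $1\le i\le n$, and $N$ further independent tensors without their labels.

Let $L_h$ be the hinge loss smoothed by the Gaussian or Epanechnikov kernel, with bandwidth $h\ge0$ in a bounded set. The target $(\beta^*,\mathcal B^*)$ minimizes $\mathbb E L_h\{y(\beta+\langle\mathcal B,\mathcal X\rangle)\}$. With $\mu=\|\mathcal A\|_F$, Lemma S1.1 gives
$$\mathcal B^*=t_h(\mu)\mathcal A/\mu,\qquad \beta^*=-\langle\mathcal B^*,\mathcal M\rangle,\tag{2.2}$$
where $t_h(\mu)>0$ minimizes $\mathbb E L_h\{t(\mu+g)\}$ over $t$, with $g\sim N(0,1)$. The resulting classifier is the Bayes rule. Its error is $\Phi(-\mu)$, where $\Phi$ is the standard normal distribution function.

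For weights $\mathbf w$ summing to zero, define
$$\mathcal Y(\mathbf w)=\frac{\sum_iw_i\mathcal X_i}{\sqrt d\,\|\mathbf w\|}.$$
If $\mathbf w$ is independent of the noise, each slice $\mathbf Y_k(\mathbf w)$ is a low-rank matrix plus Gaussian noise. Below the spectral threshold its leading singular vectors are asymptotically orthogonal to the signal (Benaych-Georges and Nadakuditi, 2012). We therefore filter the whole spectrum, using
$$P_\ell(\mathbf Y)=p_\ell\{\mathbf Y\mathbf Y^{\mathsf H}-(a+a^{-1})\mathbf I\}\,\mathbf Y .$$
Here $p_0=1$, $p_1(x)=x$ and $p_{\ell+1}=xp_\ell-p_{\ell-1}$ are the Chebyshev polynomials of the second kind on $[-2,2]$.

The filtered slices supply weak pseudo-labels, which in turn improve the slices. This is co-training (Blum and Mitchell, 1998) with groups of frequencies as views. To keep weights and noise independent, we leave out one group at every step, as in cross-fitting (Chernozhukov et al., 2018) and in belief propagation.

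A *design* consists of integers $G>T\ge0$ and $H\ge0$, and continuous functions $c_{t\ell}$ on $[0,1]$, symmetric about $1/2$, for $0\le t<T$ and $0\le\ell\le H$. Split the unlabeled sample into $G$ folds of nearly equal size, with means $\bar{\mathcal X}_j$. Put frequency $k$ in view $v\in[G]=\{1,\dots,G\}$ if $\min(k,I_3-k)\equiv v \pmod G$. Set aside $\lceil\sqrt n\rceil$ labeled observations. Let $\mathcal L$ index the remaining ones, and let $\bar y$ be their mean label. Start from $\mathcal D^{-1}=0$. For sets of folds $F\subseteq[G]$ and views $V\subseteq[G]$, alternate two updates.

**Updating the weights:**
$$w_i^t(F,V)=\begin{cases}y_i-\bar y,& i\in\mathcal L,\\ \langle\mathcal D^{t-1}(F\setminus\{j\},V),\ \mathcal X_i-\bar{\mathcal X}_j\rangle,& i\text{ in fold }j\in F,\\ 0,&\text{otherwise.}\end{cases}\tag{2.3}$$

**Updating the direction:** for $k$ in a view $v\in V$,
$$\mathbf D_k^t(F,V)=\frac1{d\sqrt{I_3}}\sum_{\ell=0}^Hc_{t\ell}(k/I_3)\,P_\ell\big[\mathbf Y_k\{\mathbf w^t(F,V\setminus\{v\})\}\big].\tag{2.4}$$
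The other slices of $\mathcal D^t(F,V)$ are zero.

Let $R$ be a fixed upper bound on the tubal rank. For $k$ in view $v$, let $\mathbf P_k$ project onto the $R$ leading left singular vectors of $\mathbf Y_k\{\mathbf w^T([G],[G]\setminus\{v\})\}$. The design returns the linear space
$$\mathbb L=\{\mathcal B:\ \mathbf P_k\mathbf B_k=\mathbf B_k\text{ for all }k\}.$$

The cost of a design is a fixed polynomial in the input size, multiplied by a constant depending on the design. To avoid any knowledge of the spectrum of $\mathcal A$, enumerate the designs whose $c_{t\ell}$ are finite rational combinations of the functions $\cos(2\pi j\omega)$. We run the first $J$ of them, where $J\to\infty$ so slowly that their constants sum to at most $\log d$. Below, $\bar{\mathcal X}$ and $\widehat\Sigma$ are the mean and covariance operator of the unlabeled sample.

> **Algorithm 1.** Co-training estimator for the STM.
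>
> 1. Compute $\mathbb L$ for the first $J$ designs. Let $\mathbb S$ be the set of unit tensors in the union of these spaces.
> 2. Find $\mathcal U\in\mathbb S$ maximizing $\langle\mathcal U,\widehat\Sigma\,\mathcal U\rangle$, by one eigenvalue problem per design. Denote the maximum by $1+\hat\lambda$.
> 3. Put $\widetilde{\mathcal A}=\hat\lambda^{-1/2}[\widehat\Sigma\,\mathcal U-\mathcal U]_R$ and $\hat r=\#\{j:\sum_k\sigma_j^2(\widetilde{\mathbf A}_k)>\Delta\}$.
> 4. Put $\widehat{\mathcal A}=\pm[\widetilde{\mathcal A}]_{\hat r}$. Choose the sign that gives a positive inner product with the difference of class means in the set-aside sample.
>
> **Output:** $\widehat{\mathcal B}=t_h(\|\widehat{\mathcal A}\|_F)\widehat{\mathcal A}/\|\widehat{\mathcal A}\|_F$ and $\hat\beta=-\langle\widehat{\mathcal B},\bar{\mathcal X}\rangle$.

If a step is undefined, the output is zero.

### 2.2 Theoretical results

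**Assumption 1.** The data follow (2.1) with $\|\mathcal M\|_F=O(1)$. Moreover, $I_1,I_3\to\infty$ and $\log I_3=o(I_1)$.

**Assumption 2.** The tubal rank $r\le R$ of $\mathcal A$ is fixed. There are continuous functions $f_1\ge\dots\ge f_r\ge0$ on $[0,1]$, symmetric about $1/2$, such that $f_r\not\equiv0$ and $\max_{k,\,j\le r}|I_3\sigma_j^2(\mathbf A_k)-f_j(k/I_3)|\to0$.

**Assumption 3.** $n\ge1$, $\ n/(dI_3)\to\nu\in[0,\infty)$, $\ N/(d^2I_3)\to\tau\in[0,\infty)$ and $\Delta\to0$.

**Remark 1.** *Assumption 2 describes how the signal is spread over frequencies. It gives $\mu^2\to\sum_j\int f_j$, so the Bayes error stays between $0$ and $1/2$. The condition $\Delta\to0$ says that unlabeled tensors outnumber free parameters. The ratio $I_1/I_2$ is unrestricted.*

Let $s_c=1/\max f_1$. For $0\le s<s_c$ define
$$Q(s)=\sum_{i,j=1}^r\int_0^1\frac{s\,f_i(\omega)f_j(\omega)}{1-s^2f_i(\omega)f_j(\omega)}\,d\omega,\qquad \nu^*(\tau)=\sup_{0\le s<s_c}\{s-\tau Q(s)\}.\tag{2.5}$$

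**Theorem 1.** *Under Assumptions 1–3, suppose that $\nu>\nu^*(\tau)$. Then Algorithm 1 runs in polynomial time and satisfies*
$$(\hat\beta-\beta^*)^2+\|\widehat{\mathcal B}-\mathcal B^*\|_F^2=O_p\Big(\frac{I_2I_3}{N}\Big),\qquad P\{\operatorname{rank_t}(\widehat{\mathcal B})=r\}\to1 .$$
*Its misclassification probability is $\Phi(-\mu)+O_p(I_2I_3/N)$.*

This is the rate given by Corollary 1 of Song et al. (2025) when all $N$ labels are available. Substitution in (2.5) yields a simple form for a flat spectrum.

**Corollary 1.** *Suppose that $f_1=\dots=f_r$ is constant. Let $n_c=rI_3\sqrt{I_1I_2}/\mu^2$ and $N_c=I_1I_2I_3/\mu^4$, and suppose that $N/N_c\to t$. Then the condition of Theorem 1 is*
$$\lim\frac n{n_c}>\sup_{0\le z<1}\Big\{z-\frac{tz}{1-z^2}\Big\}.$$
*For $t=0,\ 0.1,\ 0.25,\ 0.5,\ 1$ the right side is approximately $1,\ 0.58,\ 0.37,\ 0.17,\ 0$.*

**Remark 2.** *The curve is convex. It starts at $\nu^*(0)=s_c$, the spectral threshold of the labeled sample, and reaches zero at $\tau_c=1/\int(\sum_jf_j)^2$. In between, it lies strictly below the chord. When $0<\tau<\tau_c$ and $\nu^*(\tau)<\nu<s_c$, Theorem 3 shows that neither sample alone suffices for low-degree polynomials. Together they give the Bayes error, although only a fraction of order $1/d$ of the data is labeled.*

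Without a limit on computation, there is no such threshold.

**Proposition 1.** *Under Assumptions 1–3, let $n\to\infty$ arbitrarily slowly. Then some estimator satisfies the statistical conclusions of Theorem 1. If $I_1\asymp I_2\asymp I_3$ and $\tau>0$, one such estimator is computable in time $e^{O(I_3)}$.*

### 2.3 Convergence properties of the co-training iteration

For a given design, put $\rho_t=1-(T-t)/G$ and $\psi_\ell=\sum_jf_j^{\ell+1}$. Starting from $\alpha_{-1}=\gamma_{-1}=0$, define
$$e_t=\frac{\nu+\tau\rho_t\alpha_{t-1}}{\sqrt{\nu+\tau\rho_t\gamma_{t-1}}},\qquad \alpha_t=\rho_t\sum_{\ell}e_t^{2\ell+1}\!\int c_{t\ell}\psi_\ell,\qquad \gamma_t=\rho_t\sum_\ell\int c_{t\ell}^2 .\tag{2.6}$$

**Lemma 1.** *Under Assumptions 1–3 with $\nu>0$, let $|F|=|V|=G\rho_t$ and $v\in V$. Write $\mathbf w=\mathbf w^t(F,V\setminus\{v\})$, and let $\mathbf y$ be the vector of all labels, observed or not. Then, in probability,*
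$$\frac{\langle\mathbf w,\mathbf y\rangle}{dI_3}\to\nu+\tau\rho_t\alpha_{t-1},\qquad\frac{\|\mathbf w\|^2}{dI_3}\to\nu+\tau\rho_t\gamma_{t-1}\qquad(0\le t\le T),\tag{2.7}$$
$$d\langle\mathcal D^t(F,V),\mathcal A\rangle\to\alpha_t,\qquad d\|\mathcal D^t(F,V)\|_F^2\to\gamma_t\qquad(0\le t<T).\tag{2.8}$$

Call the design *matched* if $c_{t\ell}=e_t^{2\ell+1}\psi_\ell$. In that case $s_t=e_t^2$ satisfies
$$s_0=\nu,\qquad \alpha_t=\gamma_t=\rho_tQ_H(s_t),\qquad s_{t+1}=\nu+\tau\rho_{t+1}\rho_tQ_H(s_t),\tag{2.9}$$
where $Q_H(s)=\sum_{\ell\le H}s^{2\ell+1}\int\psi_\ell^2$. As $H\to\infty$, $Q_H$ increases to $Q$ locally uniformly on $[0,s_c)$, and to infinity for $s>s_c$.

**Remark 3.** *The recursion explains (2.5). An effective sample of $s\,dI_3$ labels gives a unit direction whose squared inner product with $\mathcal A$ is $Q(s)/d$. Each unlabeled tensor is then worth $Q(s)/d$ labels, so $s$ is updated to $\nu+\tau Q(s)$. This iteration passes $s_c$ when $\nu>\nu^*(\tau)$ and stalls when $\nu<\nu^*(\tau)$.*

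## 3. Optimality among low-degree polynomials

### 3.1 Model and a general criterion

Let $\mathcal M=0$, let $\mathcal A$ be random, and let $(y_0,\mathcal X_0)$ be a new observation. Define
$$\operatorname{Corr}_D=\sup_\varphi\frac{\mathbb E[\varphi\,y_0]}{\sqrt{\mathbb E[\varphi^2]}} .$$
The supremum is over polynomials $\varphi$ of degree at most $D$ in the entries of $\mathcal X_0,\dots,\mathcal X_{n+N}$, with coefficients depending arbitrarily on $y_1,\dots,y_n$. The smallest mean squared error of such a predictor of $y_0$ is $1-\operatorname{Corr}_D^2$.

For an independent copy $\mathcal A'$ of $\mathcal A$, let $\chi_j$ be the $j$-th cumulant of $\langle\mathcal A,\mathcal A'\rangle$, and put
$$q_D(x)=\sum_{j=0}^{D-1}\chi_{j+1}\frac{x^j}{j!}.$$

**Theorem 2.** *Let $n,D\ge1$. Suppose that $\mathcal A$ is almost surely nonzero and has finite moments of all orders. Suppose also that its coordinates in some orthonormal basis of $\mathbb C^{I_1\times I_2\times I_3}$ have nonnegative joint cumulants. Let $x>0$, $0<u\le1/(4D)$ and $\bar u=u+200u^3$. If*
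$$\delta_1:=x-n-(N+1)\bar u>0,\qquad\delta_2:=u-q_D(x)>0,\qquad\delta_1\delta_2\ge D,\tag{3.1}$$
*then $\operatorname{Corr}_D^2\le\bar u$.*

**Remark 4.** *Up to small corrections, (3.1) asks for a rectangle of area $D$ between the line $x=n+Nu$ and the curve $u=q_D(x)$. The idea of passing from nonnegative cumulants to the overlap is due to Tsirkas et al. (2026). The step that preserves constants and allows large $D$ is to cut all cycles of the cumulant diagrams and pay for them with $\delta_1$ and $\delta_2$.*

### 3.2 The sharp threshold

We use the prior
$$\mathbf A_k=I_3^{-1/2}\sum_{j=1}^r\sqrt{f_j(k/I_3)}\;\mathbf u_{kj}\mathbf v_{kj}^{\mathsf H},\qquad0\le k\le I_3/2.\tag{3.2}$$
The vectors $\sqrt{I_1}\,\mathbf u_{kj}$ and $\sqrt{I_2}\,\mathbf v_{kj}$ are independent and standard Gaussian, real or complex according to $k$. Since $\log I_3=o(I_1)$, their Gram matrices within a slice converge to the identity uniformly in $k$. Thus Assumption 2 holds on events of probability tending to one.

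**Theorem 3.** *Consider the prior (3.2) under Assumptions 1 and 3.*

*(1) If $\nu<\nu^*(\tau)$, there are constants $c,C>0$ such that, in all sufficiently large dimensions,*
$$\operatorname{Corr}_D^2\le C/\sqrt{I_1I_2}\qquad\text{for all }D\le c\,(I_1\wedge I_3).$$
*If in addition $D\to\infty$ and $D=o(I_1\wedge I_3)$, then*
$$\sqrt{I_1I_2}\,\operatorname{Corr}_D^2\to Q(s_*),$$
*where $s_*$ is the smallest nonnegative solution of $s=\nu+\tau Q(s)$.*

*(2) If $\nu>\nu^*(\tau)$, then $\sqrt{I_1I_2}\,\operatorname{Corr}_D^2\to\infty$ whenever $D\to\infty$.*

**Remark 5.** *Degree $D$ is commonly taken to represent running time $e^{D}$, up to logarithmic factors in the exponent. When $I_1\asymp I_2\asymp I_3$ and $\tau>0$, the range of degrees in part (1) therefore matches the running time in Proposition 1.*

## 4. Discussion

Theorems 1 and 3 give the exchange rate between labeled and unlabeled tensors for the low tubal rank STM. The transition is abrupt. Just below the curve, low-degree predictors are asymptotically uncorrelated with the label. Just above it, an efficient classifier converges at the fully labeled rate.

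Several questions remain. We have not treated the critical case $\nu=\nu^*(\tau)$ or growing rank. The analysis uses the independence of Gaussian Fourier slices, and other noise distributions may change the constants. Finally, the constant in the running time grows quickly near the curve, and enumerating designs is a theoretical device. We have not studied finite-sample performance.

## Appendix

### S1. Preliminaries

**Lemma S1.1.** *The minimizer $(\beta^*,\mathcal B^*)$ is unique and is given by (2.2). The function $t_h$ is locally Lipschitz on $(0,\infty)$, uniformly for bounded $h\ge0$.*

*Proof.* Put $t=\|\mathcal B\|_F$ and $\beta'=\beta+\langle\mathcal B,\mathcal M\rangle$. The risk equals $\mathbb EL_h(y\beta'+\langle\mathcal B,\mathcal A\rangle+tg)$, with $g\sim N(0,1)$ independent of $y$. By convexity and monotonicity it is at least $\phi(t)=\mathbb EL_h\{t(\mu+g)\}$. For $t>0$, the map $z\mapsto\mathbb EL_h(z+tg)$ is strictly convex and strictly decreasing. Equality therefore requires $\beta'=0$ and $\mathcal B=t\mathcal A/\mu$.

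If $\xi$ is drawn from the kernel, then $L_h(z)=\mathbb E(1+h\xi-z)_+$. Hence $\phi'(0+)<0$, $\phi(\infty)=\infty$, and
$$\phi''(t)=t^{-3}\,\mathbb E\big[(1+h\xi)^2\,\Phi'\{(1+h\xi)/t-\mu\}\big]>0 .$$
The derivatives of $\phi$ in $(t,\mu)$ are jointly continuous in $(t,\mu,h)$ for $t>0$. The implicit function theorem and compactness complete the proof. ∎

**Lemma S1.2.** *Let $\mathbf Y=\sum_{j\le r}\theta_j\mathbf u_j\mathbf v_j^{\mathsf H}+\mathbf Z/\sqrt d$ be a real or complex $I_1\times I_2$ matrix. Here $\mathbf Z$ is standard Gaussian, $\{\mathbf u_j\}$ and $\{\mathbf v_j\}$ are orthonormal, and $\theta_j\in[-B,B]$. As $I_1\to\infty$, the following hold uniformly in $I_2\ge I_1$ and in the signal.*

*(a) $d^{-1}\operatorname{tr}\{P_\ell(\mathbf Y)P_m(\mathbf Y)^{\mathsf H}\}\to1\{\ell=m\}$ in $L^1$.*

*(b) $\mathbf u_j^{\mathsf H}P_\ell(\mathbf Y)\mathbf v_j-\theta_j^{2\ell+1}\to0$ in $L^1$.*

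*(c) Let $\mathbf P$ project onto the $r$ leading left singular vectors of $\mathbf Y$. If $\theta_1\ge1+\epsilon$, then $P(\|\mathbf P\mathbf u_1\|\ge c)\to1$ for some $c=c(\epsilon,B)>0$.*

*Proof.* By passing to subsequences, assume that $a$ and $\Theta=\operatorname{diag}(\theta_j)$ converge. In limiting expressions the same symbols denote their limits. Let $\mathbf U,\mathbf V$ have columns $\mathbf u_j,\mathbf v_j$, and put $\mathbf C=\mathbf Y\mathbf V$. Then
$$\mathbf W:=\mathbf Y\mathbf Y^{\mathsf H}-(a+a^{-1})\mathbf I=\mathbf W_1+\mathbf C\mathbf C^{\mathsf H},$$
where $\mathbf W_1=d^{-1}\mathbf Z(\mathbf I-\mathbf V\mathbf V^{\mathsf H})\mathbf Z^{\mathsf H}-(a+a^{-1})\mathbf I$. The matrix $\mathbf W_1$ is rotationally invariant and independent of $\mathbf C$. Also $\mathbf U^{\mathsf H}\mathbf C\to\Theta$ and $\mathbf C^{\mathsf H}\mathbf C\to\Theta^2+a\mathbf I$.

We use two classical facts about Wishart matrices (Marchenko and Pastur, 1967; Bai and Yin, 1988; Davidson and Szarek, 2001; Haagerup and Thorbjørnsen, 2003). First, $\|\mathbf W_1\|\le2+o_p(1)$, and this norm has bounded moments of every order. Second, for every limit $a\in[0,1]$, the spectral distribution of $\mathbf W_1$ converges to
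$$\mathsf m_a(dx)=\frac{\sqrt{4-x^2}}{2\pi(1+a^2+ax)}\,dx,\qquad|x|\le2 .$$
The statistics in (a) and (b) are bounded by polynomials in $\|\mathbf W_1\|$ and $\|\mathbf C\|$, so it suffices to prove convergence in probability.

The $p_\ell$ are orthonormal for $\mathsf m_0$, and $\sum_\ell p_\ell(x)z^\ell=(1+z^2-zx)^{-1}$. Since $d^{-1}=a/I_1$, the statistic in (a) equals
$$I_1^{-1}\operatorname{tr}\big[p_\ell(\mathbf W)p_m(\mathbf W)\{(1+a^2)\mathbf I+a\mathbf W\}\big].$$
The rank-$r$ term does not affect its limit, which is $\int p_\ell p_m\,d\mathsf m_0$. This proves (a).

Taking $z=-a$ in the generating function gives $\int p_\ell\,d\mathsf m_a=(-a)^\ell$ for $a<1$, and hence for $a=1$ by continuity. Regard $\mathbf R=\{(1+z^2)\mathbf I-z\mathbf W\}^{-1}$ and its analogue $\mathbf R_1$ for $\mathbf W_1$ as formal power series in $z$. Rotational invariance and independence give, coefficient by coefficient,
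$$\mathbf U^{\mathsf H}\mathbf R_1\mathbf C\to\frac{\Theta}{1+az},\qquad\mathbf C^{\mathsf H}\mathbf R_1\mathbf C\to\frac{\Theta^2+a\mathbf I}{1+az}.$$
Since $\mathbf R\mathbf C=\mathbf R_1\mathbf C(\mathbf I-z\mathbf C^{\mathsf H}\mathbf R_1\mathbf C)^{-1}$, we obtain
$$\sum_\ell z^\ell\,\mathbf U^{\mathsf H}P_\ell(\mathbf Y)\mathbf V=\mathbf U^{\mathsf H}\mathbf R\mathbf C\to\Theta(\mathbf I-z\Theta^2)^{-1}.$$
This proves (b).

By interlacing, all but the $r$ largest eigenvalues of $\mathbf W$ have absolute value at most $2+o_p(1)$. Since $|p_\ell|\le\ell+1$ on $[-2,2]$ and $\|\mathbf Y\mathbf v_1\|\le B+1+o_p(1)$, part (b) gives
$$(1+\epsilon)^{2\ell+1}\le(B+1)\{\ell+1+\|\mathbf P\mathbf u_1\|\,\|p_\ell(\mathbf W)\|\}+o_p(1).$$
Fix $\ell$ so that the left side exceeds $(B+1)(\ell+2)$. Because $\|\mathbf W\|\le B^2+3+o_p(1)$, part (c) follows. ∎

**Lemma S1.3.** *Let $\Sigma=I+\mathcal A\otimes\mathcal A$. Under Assumptions 1–3, for fixed $m$,*
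$$\sup_{\mathcal B\in\mathbb T_m}|\langle\mathcal B,\bar{\mathcal X}-\mathcal M\rangle|+\sup_{\mathcal B,\mathcal B'\in\mathbb T_m}|\langle\mathcal B,(\widehat\Sigma-\Sigma)\mathcal B'\rangle|=O_p(\Delta).$$

*Proof.* We have
$$\mathbb E\sup_{\mathcal B\in\mathbb T_m}|\langle\mathcal B,\mathcal Z\rangle|\le\Big(m\sum_k\mathbb E\|\mathbf Z_k\|^2\Big)^{1/2}\le C\sqrt{mI_2I_3},$$
which bounds the first term.

For the second term we use Theorem 9.1.1 of Vershynin (2018). It states that a matrix $\mathbf G$ with $N$ independent isotropic rows of sub-Gaussian norm at most $K$ satisfies
$$\mathbb E\sup_{\mathbf x\in S}\big|\|\mathbf G\mathbf x\|-\sqrt N\|\mathbf x\|\big|\le CK^2\,\mathbb E\sup_{\mathbf x\in S}|\langle\mathbf g,\mathbf x\rangle|,$$
where $\mathbf g$ is standard Gaussian. Apply it with rows $\Sigma^{-1/2}(\mathcal X_i-\mathcal M)$ and $S=\Sigma^{1/2}\mathbb T_{2m}$. The right side is $O(\sqrt{I_2I_3})$, because $\Sigma^{1/2}\mathbf g$ has the law of $\mathcal Z+g\mathcal A$. Hence
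$$N^{-1}\sum_i\langle\mathcal B,\mathcal X_i-\mathcal M\rangle^2=\langle\mathcal B,\Sigma\mathcal B\rangle+O_p(\Delta)$$
uniformly on $\mathbb T_{2m}$. Centering at $\bar{\mathcal X}$ changes the left side by $O_p(\Delta^2)$. Polarization gives the claim. ∎

### S2. Proofs for Section 2

**Proof of Lemma 1.** By induction in (2.3) and (2.4), the pair $\mathbf w^t(F,V),\mathcal D^t(F,V)$ depends only on the labels in $\mathcal L$ and on the views in $V$ of the tensors in $\mathcal L$ and in the folds of $F$. We prove (2.7) and (2.8) alternately, starting from $\mathcal D^{-1}=0$.

*The weights.* The labeled observations contribute $\nu$ to both limits in (2.7). For a fold $j\in F$, the tensor $\mathcal D=\mathcal D^{t-1}(F\setminus\{j\},V\setminus\{v\})$ is independent of that fold. Both of its index sets have size $G\rho_{t-1}$, so (2.8) applies to it. Within the fold,
$$w_i=\langle\mathcal D,\mathcal A\rangle(y_i-\bar y_j)+\|\mathcal D\|_F\,(g_i-\bar g_j),$$
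where, given $\mathcal D$, the $g_i$ are independent standard normals, independent of the labels. Consequently,
$$\sum_{i\in\text{fold }j}w_iy_i=\frac{N}{Gd}\{\alpha_{t-1}+o_p(1)\}+O_p\big(\sqrt{N/d}\big),\qquad\sum_{i\in\text{fold }j}w_i^2=\frac N{Gd}\{\gamma_{t-1}+o_p(1)\}.$$
Dividing by $dI_3$ and summing over the $G\rho_t$ folds gives (2.7).

*The direction.* Condition on all labels and on the noise outside view $v$. This fixes $\mathbf w$, whose entries sum to zero. For $k$ in view $v$ we therefore have exactly
$$\mathbf Y_k(\mathbf w)=\hat e\,\sqrt{I_3}\,\mathbf A_k+\mathbf Z_k/\sqrt d,\qquad\hat e=\frac{\langle\mathbf w,\mathbf y\rangle}{\|\mathbf w\|\sqrt{dI_3}},\tag{S2.1}$$
with $\mathbf Z_k$ conditionally standard Gaussian. By (2.7), $\hat e\to e_t$.

Apply Lemma S1.2 with $\theta_j=\hat e\sqrt{I_3}\,\sigma_j(\mathbf A_k)$. Up to errors tending to zero in conditional $L^1$, uniformly in $k$,
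$$dI_3\operatorname{tr}(\mathbf A_k^{\mathsf H}\mathbf D^t_k)=\sum_\ell e_t^{2\ell+1}(c_{t\ell}\psi_\ell)(k/I_3),\qquad dI_3\|\mathbf D^t_k\|_F^2=\sum_\ell c_{t\ell}^2(k/I_3).$$
The points $k/I_3$ of one view are equidistributed and form a fraction $1/G+o(1)$ of all frequencies. Summing over $k$ and over the $G\rho_t$ views gives (2.8). No independence between different folds or different views is needed in either step. ∎

**Lemma S2.1.** *Under Assumptions 1–3, let $n\to\infty$. Let $\mathbb S\subseteq\mathbb T_R$ be a compact set computed without the set-aside sample. Suppose that, for some $c>0$,*
$$P\Big(\sup_{\mathcal B\in\mathbb S}\langle\mathcal B,\mathcal A\rangle^2\ge c\Big)\to1.\tag{S2.2}$$
*Then Steps 2–4 of Algorithm 1 give the statistical conclusions of Theorem 1.*

*Proof.* Lemma S1.3 is uniform, so it applies although $\mathbb S$ depends on the data. It gives $\hat\lambda\ge c-O_p(\Delta)$ and $\hat\lambda=\langle\mathcal U,\mathcal A\rangle^2+O_p(\Delta)$.

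Write $\widehat\Sigma\,\mathcal U-\mathcal U=\mathcal B_0+\mathcal E$, where $\mathcal B_0=\langle\mathcal U,\mathcal A\rangle\mathcal A$ and $\mathcal E=(\widehat\Sigma-\Sigma)\mathcal U$. Let $\mathcal B_1=[\mathcal B_0+\mathcal E]_R$. Optimality of the truncation implies
$$\|\mathcal B_1-\mathcal B_0\|_F^2\le2\langle\mathcal E,\mathcal B_1-\mathcal B_0\rangle .$$
The difference has tubal rank at most $2R$, so its norm is $O_p(\Delta)$. Hence $\min_\pm\|\widetilde{\mathcal A}\pm\mathcal A\|_F=O_p(\Delta)$.

By Mirsky's inequality, $\sum_k\sigma_j^2(\widetilde{\mathbf A}_k)$ tends to $\int f_j>0$ for $j\le r$, and is $O_p(\Delta^2)$ for $j>r$. Thus $P(\hat r=r)\to1$. Truncation to rank $r$ at most doubles the error.

The set-aside difference of class means is $2\mathcal A$ plus independent Gaussian noise with variance $O_p(n^{-1/2})$ per entry. The sign is therefore correct with probability tending to one, and $\|\widehat{\mathcal A}-\mathcal A\|_F=O_p(\Delta)$. Lemmas S1.1 and S1.3 now give the bound for $(\hat\beta,\widehat{\mathcal B})$.

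Finally, let $\mathcal B=\widehat{\mathcal A}/\|\widehat{\mathcal A}\|_F$ and $\delta=\langle\mathcal B,\bar{\mathcal X}-\mathcal M\rangle=O_p(\Delta)$. The misclassification probability is $\frac12\sum_\pm\Phi(-\langle\mathcal B,\mathcal A\rangle\pm\delta)$. Since $\mu-\langle\mathcal B,\mathcal A\rangle=\frac\mu2\|\mathcal B-\mathcal A/\mu\|_F^2$, this equals $\Phi(-\mu)+O_p(\Delta^2)$. ∎

**Proof of Theorem 1.** Choose $\eta\in(0,s_c)$ with $\nu\ge\nu^*(\tau)+4\eta$, and put $T=\lceil s_c/\eta\rceil+1$. Take $G$ and $H$ so large that $\tau\rho_0^2Q_H\ge\tau Q-2\eta$ on $[0,s_c-\eta]$. For the matched design, (2.5), (2.9) and monotonicity of $Q_H$ give
$$s_{t+1}\ge\min(s_t,\,s_c-\eta)+2\eta .$$
Therefore
$$s_{T-1}\wedge s_T\ge s_c+\eta.\tag{S2.3}$$

By (2.6), $e_T$ is continuous in the functions $c_{t\ell}$ under the supremum norm. Some design in the enumeration thus has $e_T>\sqrt{s_c}$, and it is eventually among the first $J$.

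For this design, there is $\epsilon>0$ such that $e_T\sqrt{f_1}\ge1+2\epsilon$ on an interval. Let $\mathbf u_{k1}$ be a leading left singular vector of $\mathbf A_k$. Apply (S2.1), Lemma S1.2(c) and Markov's inequality. They show that $\|\mathbf P_k\mathbf u_{k1}\|\ge c$ for all but an $o_p(1)$ fraction of the frequencies in that interval. Hence
$$\sup_{\mathcal B\in\mathbb L,\ \|\mathcal B\|_F=1}\langle\mathcal B,\mathcal A\rangle^2=\sum_k\|\mathbf P_k\mathbf A_k\|_F^2\ge\sum_k\sigma_1^2(\mathbf A_k)\|\mathbf P_k\mathbf u_{k1}\|^2$$
exceeds a positive constant with probability tending to one. This is (S2.2), and Lemma S2.1 applies. ∎

**Proof of Proposition 1.** For the first claim, apply Lemma S2.1 with $\mathbb S=\mathbb T_R$.

For the second, fix a large integer $m$. For each set of $m$ conjugate pairs of frequencies, take a $1/2$-net of the elements of $\mathbb T_R$ supported on that set. Discretizing the singular vectors and singular values produces such nets, with $e^{O(I_3)}$ elements in total. For each element $\mathcal D$, put $w_i=\langle\mathcal D,\mathcal X_i-\bar{\mathcal X}\rangle$ on the unlabeled sample, and build $\mathbb L$ from the slices of $\mathcal Y(\mathbf w)$. Let $\mathbb S$ consist of the unit tensors in all these spaces.

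Consider $m$ pairs near a maximizer of $f_1$. The net element closest to the normalized restriction of $\mathcal A$ is nonrandom and has $\langle\mathcal D,\mathcal A\rangle\asymp\sqrt{m/I_3}$. For this element, (S2.1) holds at every frequency outside its support, with
$$\hat e^2=\{1+o_p(1)\}\,\tau d\,\langle\mathcal D,\mathcal A\rangle^2\asymp m .$$
For large fixed $m$ this exceeds $2s_c$. The last paragraph of the preceding proof then gives (S2.2). ∎

### S3. Proofs for Section 3

**Proof of Theorem 2.**

*Step 1: the cumulant bound.* Condition on $y_1,\dots,y_n$ and multiply each labeled tensor by its label. The data become $\varepsilon_i\mathcal A+\mathcal Z_i$, where $\varepsilon_i=1$ for labeled indices and $\varepsilon_i=y_i$ for the other $N+1$ indices. This law does not depend on the conditioning, so by the Cauchy–Schwarz inequality it suffices to treat this model.

Theorem 2.2 and Section 2.5 of Schramm and Wein (2022) give the following bound. If a random vector $S$ is observed in standard Gaussian noise and $y_0$ is a function of $S$, then
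$$\operatorname{Corr}_D^2\le\sum_{m=0}^D\frac{K_m}{m!},\qquad K_m=\sum_{j_1,\dots,j_m}\kappa(y_0,S_{j_1},\dots,S_{j_m})^2,$$
where $\kappa$ denotes the joint cumulant. Here the coordinates of $S$ are $\varepsilon_i\mathcal A_\alpha$. They determine $y_0$ because $n\ge1$ and $\mathcal A\ne0$.

*Step 2: reduction to connected graphs.* Let $\pi$ be a partition of $\{0,\dots,m\}$ and $\sigma$ a partition of $\{1,\dots,m\}$. Call the pair *connected* if their blocks together connect $\{0,\dots,m\}$. The formula of Leonov and Shiryaev (1959) for cumulants of products, with the independence of $\varepsilon$ and $\mathcal A$, gives
$$\kappa(y_0,\varepsilon_{i_1}\mathcal A_{\alpha_1},\dots,\varepsilon_{i_m}\mathcal A_{\alpha_m})=\sum_{(\pi,\sigma)\text{ connected}}\kappa_\pi(\mathbf i)\,\kappa_\sigma(\boldsymbol\alpha).$$
Here $i_0=0$, $\kappa_\pi(\mathbf i)=\prod_{B\in\pi}\kappa(\varepsilon_{i_l}:l\in B)$, and $\kappa_\sigma$ is defined in the same way from $\mathcal A$.

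The inner product $\langle\kappa_\sigma,\kappa_{\sigma'}\rangle=\sum_{\boldsymbol\alpha}\kappa_\sigma(\boldsymbol\alpha)\kappa_{\sigma'}(\boldsymbol\alpha)$ can be computed, as a Hermitian product, in any complex orthonormal basis. It is therefore nonnegative. It follows that
$$K_m\le\sum_{\pi,\pi',\sigma,\sigma'}\Big\{\sum_{\mathbf i}|\kappa_\pi(\mathbf i)\kappa_{\pi'}(\mathbf i)|\Big\}\langle\kappa_\sigma,\kappa_{\sigma'}\rangle,$$
where the sum has been enlarged to all quadruples whose pair of joins $(\bar\pi,\bar\sigma)=(\pi\vee\pi',\sigma\vee\sigma')$ is connected.

Group the terms by $(\bar\pi,\bar\sigma)$. The product formula, applied to $\langle\mathcal A,\mathcal A'\rangle$ within each block, gives
$$\sum_{\sigma\vee\sigma'=\bar\sigma}\langle\kappa_\sigma,\kappa_{\sigma'}\rangle=\prod_{B\in\bar\sigma}\chi_{|B|}.\tag{S3.1}$$
In particular, $\chi_j\ge0$.

For a single random sign, let $b_j=\sum|\kappa_\pi\kappa_{\pi'}|$, summed over pairs of partitions of $j$ points whose join has one block. Mixed cumulants of independent variables vanish, so $\mathbf i$ must be constant on each block of $\bar\pi$. A labeled index can occur only on a singleton. Hence, with $B_0$ the block containing $0$,
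$$\sum_{\pi\vee\pi'=\bar\pi}\ \sum_{\mathbf i}|\kappa_\pi(\mathbf i)\kappa_{\pi'}(\mathbf i)|=b_{|B_0|}\prod_{B\in\bar\pi,\,B\ne B_0}\big[n\,1\{|B|=1\}+(N+1)b_{|B|}\big].\tag{S3.2}$$

We have $b_1=b_3=0$ and $b_2=1$. The absolute cumulants of a random sign have exponential generating function $-\log\cos t$. Thus $\sum_\pi|\kappa_\pi|$ is $j!$ times the $j$-th Taylor coefficient of $\sec t$. These coefficients are at most one, since they are nonnegative and $\sec1<2$. So $b_j\le(j!)^2$, and
$$b(u):=\sum_{j=0}^Db_{j+1}\frac{u^j}{j!}\le u+\sum_{j=3}^D(j+1)^2j!\,u^j\le\bar u.\tag{S3.3}$$
For the last inequality, the first term of the sum is $96u^3$, and successive ratios are at most $25Du/16<1/2$.

Now view $(\bar\pi,\bar\sigma)$ as a connected bipartite multigraph with edges labeled $1,\dots,m$. The blocks of $\bar\pi$ are *sample vertices*, with root $B_0$, and the blocks of $\bar\sigma$ are *signal vertices*. Give each vertex its factor in (S3.1) or (S3.2). Then $K_m$ is at most the total weight of these graphs. Since $m\le D$, we may set $\chi_j=0$ for $j>D$ and $b_j=0$ for $j>D+1$.

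*Step 3: cutting the cycles.* Choose a spanning tree in each graph, and cut each remaining edge into two loose half-edges. This preserves all degrees and hence the weight.

Let $W_{e,k,l}$ be the total weight of rooted trees with $e$ labeled edges, $k$ labeled loose half-edges at signal vertices and $l$ labeled loose half-edges at sample vertices. The three kinds are labeled separately. A graph is determined by the set of labels of its cut edges and by the resulting tree, relabeled in increasing order. Hence
$$K_m\le\sum_l\binom ml W_{m-l,l,l}.$$
For $l\le D$ we have $l!\le D^l\le(\delta_1\delta_2)^l$. Therefore
$$\sum_{m\le D}\frac{K_m}{m!}\le\sum_{e\ge0}\sum_{l\le D}\frac{W_{e,l,l}}{e!\,l!}\le\sum_{e,k,l\ge0}W_{e,k,l}\frac{\delta_1^k\,\delta_2^l}{e!\,k!\,l!}.\tag{S3.4}$$

*Step 4: summing the trees.* Consider subtrees with at most $j$ levels that hang from a given edge. Let $X_j$ and $U_j$ be their exponential generating functions, evaluated as in (S3.4), when the top vertex is a sample vertex and a signal vertex, respectively. Every other half-edge at the top vertex is either loose or leads to a subtree of the opposite type. Thus $X_0=U_0=0$ and
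$$U_{j+1}=q_D(\delta_1+X_j),\qquad X_{j+1}=n+(N+1)\,b(\delta_2+U_j).$$
Both $q_D$ and $b$ are nondecreasing on $[0,\infty)$. By (3.1), (S3.3) and induction, $X_j\le x-\delta_1$ and $U_j\le u-\delta_2$ for all $j$. The right side of (S3.4) equals $\lim_jb(\delta_2+U_j)$, which is at most $b(u)\le\bar u$. ∎

**Lemma S3.1.** *The prior (3.2) satisfies the hypotheses on $\mathcal A$ in Theorem 2. For each $s\in(0,s_c)$ there is $c>0$ such that $d\,q_D(s\,dI_3)\le Q(s)+o(1)$, uniformly for $D\le cI_1$.*

*Proof.* The entries of the Fourier slices are coordinates in an orthonormal basis. They are polynomials with nonnegative coefficients in the entries of $\mathbf u_{kj},\mathbf v_{kj}$ and their conjugates. These variables are centered and jointly Gaussian, and the product of any two has nonnegative mean. By Wick's formula, every joint cumulant is a sum over connected pairings of nonnegative terms.

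Write $dI_3\langle\mathcal A,\mathcal A'\rangle=\sum_{k\le I_3/2}R_k$, where $R_k$ collects frequency $k$ and its conjugate. The $R_k$ are independent, so
$$d\,q_D(s\,dI_3)=\frac1{I_3}\sum_{k\le I_3/2}\ \sum_{j<D}\kappa_{j+1}(R_k)\frac{s^j}{j!}.\tag{S3.5}$$

Let $m_k=1$ for a real slice and $m_k=2$ otherwise. Abbreviate $f_i=f_i(k/I_3)$ and $\tilde f_i=I_3\sigma_i^2(\mathbf A_k)$. Conditioning on $\mathbf A_k$ and using rotational invariance gives
$$R_k\ \overset{\text{law}}=\ \sum_{i,i'\le r}\sqrt{\tilde f_if_{i'}}\ \sum_{l\le m_k}g_{ii'l}\,g'_{ii'l},$$
where the $g,g'$ are independent real standard normals, independent of $\tilde f$. Let $R_k^\circ$ be the same expression with $f_i$ in place of $\tilde f_i$. Then
$$\log\mathbb Ee^{sR_k^\circ}=-\frac{m_k}2\sum_{i,i'}\log(1-s^2f_if_{i'}).$$
If $R_k$ is replaced by $R_k^\circ$ and $D$ by $\infty$ in (S3.5), we obtain a series with nonnegative terms whose value is a Riemann sum for $Q(s)$. For fixed $j$, $\kappa_j(R_k)-\kappa_j(R_k^\circ)\to0$ uniformly in $k$, since $\tilde f_i-f_i\to0$ in every $L^p$. It remains to dominate the terms with large $j$.

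Choose $\epsilon>0$ and $s'$ with $(1+\epsilon)s<s'<s_c$. Let $\mathbf U_k,\mathbf V_k$ be the factor matrices in (3.2), so that $\tilde f_i\le\|\mathbf U_k\|^2\|\mathbf V_k\|^2f_i$. By Gaussian concentration, each of these two norms has $L^j$ norm at most $1+C\sqrt{(r+j)/I_1}$.

The cumulants of $R_k$ are nonnegative, by (S3.1) applied to one pair of slices. They are therefore bounded by the corresponding moments. Given $\tilde f$, those moments are nondecreasing in each $\tilde f_i$. For $j\le cI_1$ with $c$ small, it follows that
$$\kappa_j(R_k)\le\mathbb ER_k^j\le(1+\epsilon)^j\,\mathbb E(R_k^\circ)^j\le j!\Big(\frac{1+\epsilon}{s'}\Big)^j\,\mathbb Ee^{s'R_k^\circ}.$$
The last expectation is bounded uniformly in $k$. The $j$-th term of (S3.5) is thus at most $C(j+1)\{(1+\epsilon)s/s'\}^j$, which is summable. ∎

**Proof of Theorem 3.**

*Upper bounds on the correlation.* Let $\nu<\nu^*(\tau)$. Take any $s\in(0,s_c)$ with $3\eta:=s-\nu-\tau Q(s)>0$, and set
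$$x=s\,dI_3,\qquad u=q_D(x)+\frac D{\eta\,dI_3}.$$
For $D\le c(I_1\wedge I_3)$, Lemma S3.1 gives $du\le Q(s)+c/\eta+o(1)$. Since $I_1\le d$, we have $Du\le1/4$ for small $c$, and $\bar u=\{1+o(1)\}u$. If also $\tau c\le\eta^2$, then eventually
$$\frac{\delta_1}{dI_3}\ge s-\nu-\tau\{Q(s)+c/\eta\}-o(1)\ge\eta .$$
Hence $\delta_1\delta_2\ge D$, and Theorem 2 yields
$$d\operatorname{Corr}_D^2\le Q(s)+\frac D{\eta I_3}+o(1).$$
This proves the first assertion of (1).

The function $s-\tau Q(s)$ is concave, vanishes at zero, and exceeds $\nu$ somewhere. It therefore exceeds $\nu$ immediately to the right of $s_*$. For $D=o(I_1\wedge I_3)$, letting $s\downarrow s_*$ gives $\limsup d\operatorname{Corr}_D^2\le Q(s_*)$.

*Lower bounds on the correlation.* If $\nu=0$, then $Q(s_*)=0$ and nothing remains to prove. Let $\nu>0$, and take a matched design with $T\ge1$. In (2.4), multiply $P_\ell\{\mathbf Y_k(\mathbf w)\}$ by $\zeta^{2\ell+1}$, where
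$$\zeta=\|\mathbf w\|\big/\{dI_3(\nu+\tau\rho_t\gamma_{t-1})\}^{1/2}.$$
Since $P_\ell$ is odd and has degree $2\ell+1$, the product is a polynomial in $\mathbf w$ and the data. All modified iterates are therefore polynomials of bounded degree. Since $\zeta\to1$ at each step, the proof of Lemma 1 applies to them unchanged, conditionally on $\mathcal A$.

Let $\mathcal D=\mathcal D^{T-1}(F,V)$ with $|F|=|V|=G-1$. By (2.9), both $d\langle\mathcal D,\mathcal A\rangle$ and $d\|\mathcal D\|_F^2$ converge in probability to $\rho_{T-1}Q_H(s_{T-1})$. They are polynomials of bounded degree in independent Gaussian variables and random signs. By hypercontractivity (O'Donnell, 2014), their $L^4$ norms are at most a constant times their $L^2$ norms. The Paley–Zygmund inequality and tightness then bound their $L^2$ norms, so their means converge as well.

For $\varphi=\langle\mathcal D,\mathcal X_0\rangle$ we have
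$$\mathbb E[\varphi y_0]=\mathbb E\langle\mathcal D,\mathcal A\rangle,\qquad\mathbb E[\varphi^2]=\mathbb E\|\mathcal D\|_F^2+O(d^{-2}).$$
Whenever $D\to\infty$, it follows that
$$\liminf d\operatorname{Corr}_D^2\ge\rho_{T-1}Q_H(s_{T-1}).\tag{S3.6}$$

Suppose that $\nu<\nu^*(\tau)$. The iterates of $s\mapsto\nu+\tau Q(s)$, started at $\nu$, increase to $s_*$. Letting $G,H\to\infty$ and then $T\to\infty$ in (S3.6) gives the lower bound $Q(s_*)$. This completes (1).

Suppose that $\nu>\nu^*(\tau)$. Fix $G$ and $T$ as in the proof of Theorem 1. By (S2.3), $s_{T-1}\ge s_c+\eta$ for all large $H$. The right side of (S3.6) then tends to infinity with $H$, which proves (2). ∎
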